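\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\JJ}{\mathbb J}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{Remark}{Remark}

\begin{document}

\title{Effective Dimension and Sharp Error Approximation for Regularized Linear Discriminant Analysis with Arbitrary Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The misclassification rate of regularized linear discriminant analysis (RLDA) is commonly replaced by a deterministic formula from random matrix theory. For Gaussian classes, Zhang, Pu, Yan and Hu (2025) proved that this formula has error $n^{-(1-\varepsilon)/2}$ when the aspect ratios, the spectrum, the signal strength and the ridge parameter lie in fixed ranges. We remove all of these restrictions. With probability $1-e^{-t}$ the error is at most $C\Delta\sqrt{t/\min(n,r)}$, where $C$ is an absolute constant, $\Delta$ is the Mahalanobis distance and $r$ is an explicit effective dimension. The bound holds at the interpolation threshold, and its order is attained in both $n$ and $r$. We also find a necessary and sufficient condition for any deterministic approximation to exist. Finally, we show that the limit stated by the same authors for their spectrally enhanced classifier (SEDA) is incorrect, and we prove the correct formula with error of order $n^{-1/2}$.
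\end{abstract}

\section{Introduction}

Linear discriminant analysis separates two populations by a hyperplane computed from the sample means and the pooled sample covariance matrix. When the dimension is not small relative to the sample size, this matrix is poorly conditioned or singular, and it is usual to regularize it (Friedman, 1989).

Take two equally likely classes $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$ in $\mathbb R^p$, with $\Sigma$ positive definite. Independent training samples of sizes $n_1$ and $n_2$ give the means $\bar x_1,\bar x_2$ and the pooled covariance matrix $S_n$, with divisor $n-2$, where $n=n_1+n_2$. For a positive definite matrix $\hat M$, assign $x$ to the first class when $(x-\frac12(\bar x_1+\bar x_2))\T\hat M(\bar x_1-\bar x_2)>0$. Given the training data, this rule errs with probability
\begin{equation}\label{rate}
\frac12\sum_{i=1}^2\Phi\left(\frac{(-1)^i(2\mu_i-\bar x_1-\bar x_2)\T\hat M(\bar x_1-\bar x_2)}{2\|\Sigma^{1/2}\hat M(\bar x_1-\bar x_2)\|}\right).
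\end{equation}
RLDA is the choice $\hat M=(S_n+\lambda I)^{-1}$ with $\lambda>0$. We denote its rate by $R=R(\lambda)$.

For $p$ proportional to $n$, the limit of $R$ was found by Dobriban and Wager (2018) for random means, and by Elkhalil et al.\ (2017) and Wang and Jiang (2018) for deterministic means. The closest work to ours is Zhang et al.\ (2025). Their Theorem~1 gives a deterministic $\bar R$ with $|R-\bar R|\le Cn^{-(1-\varepsilon)/2}$, with probability at least $1-Cn^{-D}$, provided that
\begin{equation}\label{old}
\|\Sigma\|\le M,\qquad \frac1p\tr\Sigma^{-1}\le M,\qquad \Big|1-\frac pn\Big|\ge\frac1M,\qquad \Delta,\ \lambda,\ \frac p{n_1},\ \frac p{n_2}\in\Big[\frac1M,M\Big].
\end{equation}
Here $\Delta$ is the Mahalanobis distance between the classes, and $C$ depends on $M$, $D$ and $\varepsilon$. Stark and D\"ornemann (2026) have since obtained $O_P(n^{-1/2})$ approximations for the resolvent forms that enter \eqref{rate}, under four moments. They too keep $p/n$ and $\lambda$ in compact subsets of $(0,\infty)$ and $\|\Sigma\|$ bounded. For ridge regression, Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) go beyond proportional growth. Their bounds contain factors that depend on the spectrum and the penalty, and are not uniform up to the interpolation threshold $p\approx n$, $\lambda\approx0$. Exact representations are available for $\lambda=0$ and $p\le n-2$ (Bowker, 1961; Bodnar et al., 2017), but they rest on an affine invariance that regularization destroys.

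This paper makes the following contributions.
\begin{itemize}
\item We bound $|R-\bar R|$, for the same $\bar R$, with none of the conditions \eqref{old}. The constant is absolute, the tail is sub-Gaussian, and no logarithm or factor $n^\varepsilon$ is lost. The order of the bound is attained. With a factor $\sqrt{\log n}$, it holds simultaneously over an exponentially wide range of $\lambda$.
\item For bounded $\Delta$ and growing class sizes, we determine exactly when $R$ has a deterministic approximation. Whenever $\bar R$ fails, every other deterministic sequence fails too.
\item We obtain the misclassification rate of the SEDA classifier of Zhang et al.\ (2025) with error of order $n^{-1/2}$. The formula differs from the limit in their Theorem~2, to which we give a counterexample.
\end{itemize}

\paragraph{Paper Organization.} Section~\ref{sec2} states the results for RLDA, and Section~\ref{sec3} treats SEDA. Section~\ref{sec4} concludes. The Appendix contains the proofs.

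\paragraph{Notation.} We use $\|\cdot\|$ for the Euclidean and operator norms, and $\Phi,\varphi$ for the standard normal distribution function and density. The eigenpairs of $\Sigma$ are $(s_j,v_j)$ and those of $S_n$ are $(\hat s_j,u_j)$, in decreasing order. We put
\[
\mu=\Sigma^{-1/2}(\mu_1-\mu_2),\qquad \Delta=\|\mu\|,\qquad \tau^2=\frac1{n_1}+\frac1{n_2},\qquad \rho=\frac{n_2-n_1}{n}.
\]

\section{Structural effect of RLDA under arbitrary covariance}\label{sec2}

Let $\kappa>\lambda$ be the unique positive solution of the Mar\v{c}enko--Pastur equation
\[
n\lambda/\kappa+\tr\Sigma(\Sigma+\kappa I)^{-1}=n,
\]
and define
\[
P=\Sigma(\Sigma+\kappa I)^{-1},\qquad N=n-\tr P^2=n\lambda/\kappa+\tr P(I-P),\qquad V=\|P\mu\|^2+\tau^2\tr P^2.
\]
With $\Psi(a,\beta)=\frac12\Phi(-\frac{a-\beta}2)+\frac12\Phi(-\frac{a+\beta}2)$, the deterministic approximation is
\[
\bar R=\Psi(\bar a,\bar\beta),\qquad \bar a=\frac{\mu\T P\mu}{\sqrt{nV/N}},\qquad \bar\beta=\frac{\rho\tau^2\tr P}{\sqrt{nV/N}}.
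\]
This is exactly the expression in Theorem~1 of Zhang et al.\ (2025). In their notation, $\lambda/\kappa=1-y_n+y_n\lambda m(-\lambda)$ and $n/N=1+y_nm_1(-\lambda)$. Hence $U_1=(\kappa/\lambda)\mu\T P\mu$, $T_1=(\kappa/\lambda)\tr P/p$ and $U_2+(y_{1n}+y_{2n})T_2=(\kappa/\lambda)^2nV/N$.

The accuracy of $\bar R$ is governed by one further quantity, the \emph{effective dimension}
\[
r=r(\lambda)=\frac{V}{\tau^2\|P\|^2}=\frac{\tr P^2+\frac{n_1n_2}{n}\|P\mu\|^2}{\|P\|^2}\ \ge1.
\]

\begin{Theorem}[Approximation of the RLDA misclassification rate]\label{thm1}
There is an absolute constant $C$ with the following property. For all $p,n_1,n_2\ge1$ with $n\ge3$, all $\mu_1,\mu_2$, all positive definite $\Sigma$, all $\lambda>0$ and all $t\ge1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{main}
|R(\lambda)-\bar R(\lambda)|\le C\Delta\sqrt{\frac{t}{\min\{n,r(\lambda)\}}}.
\end{equation}
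\end{Theorem}

\begin{Remark}
We have $\|P\|\le1$, and the $j$-th eigenvalue of $P/\|P\|$ is at least $s_j/s_1$. Therefore
\[
r\ge\max\Big\{\frac{\tr\Sigma^2}{\|\Sigma\|^2},\ \ n-N,\ \ \frac{\Delta^2s_p^2}{\tau^2s_1^2}\Big\}.
\]
Under \eqref{old}, the first entry gives $r\ge p/M^4\ge n/(2M^5)$. The error is then at most $CM^{7/2}\sqrt{t/n}$, and the conditions on $\lambda$ and $|1-p/n|$ and the lower bound on $\Delta$ are not used. Taking $t=n^\varepsilon$ recovers the earlier theorem with failure probability $\exp(-n^\varepsilon)$.

The second entry shows that the interpolation threshold costs nothing. There $N$ may be arbitrarily small and the numerator and denominator in \eqref{rate} need not concentrate. Nevertheless, the error is at most $C\Delta\sqrt{t/n}$ whenever $N\le n/2$. The third entry gives the bound $C\sqrt t\,(\Delta/\sqrt n+\tau s_1/s_p)$ in every dimension.
\end{Remark}

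The next statement allows $\lambda$ to be chosen from the training data.

\begin{Corollary}[Uniformity in the ridge parameter]\label{cor1}
Let $\lambda_0>0$ and $t\ge\log n$. With probability at least $1-e^{-t}$, inequality \eqref{main} holds simultaneously for all $\lambda\in[\lambda_0,e^n\lambda_0]$, with another absolute constant.
\end{Corollary}

Along a sequence of models, say that $R$ \emph{fluctuates at scale} $\epsilon_n$ if there is $c>0$ such that $\liminf\PP(|R-c_n|\ge c\epsilon_n)\ge c$ for every deterministic sequence $c_n$.

\begin{Proposition}[Sharpness]\label{prop1}
Let $\Sigma=I$.
\begin{enumerate}
\item[(a)] Suppose that $p,n_1\to\infty$, that $\Delta^2=p/n_1$, and that $n_2$ and $\lambda$ grow fast enough. Then $r\sim2p=o(n)$, and $R$ fluctuates at scale $\Delta/\sqrt r$.
\item[(b)] Suppose that $n_1=n_2$, $p=n-2$, $\Delta\to\infty$, $\Delta=o(\sqrt n)$, and that $\lambda\to0$ fast enough. Then $n=o(r)$, and $R$ fluctuates at scale $\Delta/\sqrt n$.
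\item[(c)] Suppose that $n_1=n_2\to\infty$, $p=2n$ and $\Delta=\lambda=1$, so that \eqref{old} holds. Then $R$ fluctuates at scale $n^{-1/2}$.
\end{enumerate}
\end{Proposition}

Thus neither $n$ nor $r$ can be dropped from \eqref{main}, and the factor $\Delta$ is needed, whatever deterministic formula is used. When $r$ stays bounded, the approximation can fail altogether.

\begin{Theorem}[Existence of a deterministic approximation]\label{thm2}
Consider any sequence of models and ridge parameters with $n_1,n_2\to\infty$ and $\Delta$ bounded. The following are equivalent:
\begin{enumerate}
\item[(i)] $R-\bar R\to0$ in probability;
\item[(ii)] $R-c_n\to0$ in probability for some deterministic sequence $c_n$;
\item[(iii)] $(\frac12-\bar R)/r\to0$.
\end{enumerate}
\end{Theorem}

In particular, if $\bar R$ stays away from $\frac12$, then $R$ concentrates if and only if $r\to\infty$.

\begin{example}
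Let $n_1=n_2$, $p=2n$, $\lambda=1$, $\Sigma=\diag(1,n^{-1/2},\dots,n^{-1/2})$ and $\mu=\Delta v_2$ with fixed $\Delta>0$. Every condition in \eqref{old} holds except the one on $\tr\Sigma^{-1}$. Here $\kappa\to1$ and $r\to\Delta^2+9$. By \eqref{zeta} in the Appendix, $R$ converges in distribution to
\[
\Phi\Big(-\frac{\Delta^2}{2\sqrt{\Delta^2+8+g_1^2}}\Big),\qquad g_1\sim N(0,1).
\]
The error of the sample means along a single uninformative eigenvector keeps $R$ random. Random limits under strong spikes are known for fixed sample sizes; see Nakayama (2026) for support vector machines.
\end{example}

\section{Spectral enhancement discriminant analysis}\label{sec3}

Let $\JJ$ index the spiked eigenvalues. For fixed $\lambda>0$ and $\ell_j<1$, the SEDA classifier of Zhang et al.\ (2025) uses
\[
\hat M=\Big(S_n+\lambda I-\lambda\sum_{j\in\JJ}\ell_ju_ju_j\T\Big)^{-1}.
\]
Denote its rate \eqref{rate} by $R_{\rm SEDA}$. Related spectral rules were analyzed by Lolas (2020) for random means and by Li et al.\ (2022) for equal non-spiked eigenvalues. We work in the generalized spiked model.

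\begin{assumption}[Spiked model]\label{as1}
We have $p/n_i\to y_i\in(0,\infty)$ and $p/n\to y$. Both $\|\Sigma\|$ and $\Delta$ are bounded, and the spectral distribution of $\Sigma$ converges weakly to $H\ne\delta_0$. The set $\JJ$ has fixed size. Each $s_j$ with $j\in\JJ$ is a fixed positive number, stays bounded away from the other $p-1$ eigenvalues, and satisfies $y\int s^2(s_j-s)^{-2}dH(s)<1$.
\end{assumption}

\subsection{Misclassification rate}

Define
\[
\psi(\omega)=\omega+\frac\omega n\sum_{k\notin\JJ}\frac{s_k}{\omega-s_k},\qquad c_j(z)=\frac1{z+\lambda(1-\ell_j)}-\frac1{z+\lambda}.
\]
Write $\psi_j=\psi(s_j)$, $\psi_j'=\psi'(s_j)$ and $w_j=\lambda s_j^2\psi_j'c_j(\psi_j)/(\kappa\psi_j)$, and put
\[
U_*=\mu\T P\mu+\sum_{j\in\JJ}(\mu\T v_j)^2w_j,\qquad
V_*=\frac{nV}N+\sum_{j\in\JJ}(\mu\T v_j)^2\Big(\frac{2s_jw_j}{\psi_j+\lambda}+\frac{w_j^2}{\psi_j'}\Big).
\]

\begin{Theorem}[Approximation of the SEDA misclassification rate]\label{thm3}
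Under Assumption~\ref{as1}, for every $q\ge1$,
\[
\E\left|R_{\rm SEDA}-\Psi\Big(\frac{U_*}{\sqrt{V_*}},\frac{\rho\tau^2\tr P}{\sqrt{V_*}}\Big)\right|^q=O(n^{-q/2}).
\]
In particular, the difference is almost surely $O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.
\end{Theorem}

\subsection{Comparison with the earlier formula}

Theorem~2 of Zhang et al.\ (2025) asserts that SEDA has the limiting rate of RLDA in a model where each spike $s_j$ is replaced by $(1+\frac{\ell_j}{1-\ell_j}\chi_j)s_j$. Here $\chi_j$ is the limit of $(u_j\T v_j)^2$, which equals the limit of $s_j\psi_j'/\psi_j$. Their proof, in its Lemma~7, passes from convergence of the quadratic forms of $u_ju_j\T$ to convergence in operator norm. This step fails, because $u_ju_j\T$ has norm one while the proposed equivalent has norm tending to $\chi_j<1$. The conclusion fails as well.

\begin{example}
Let $n_1=n_2$, $p/n\to1/8$, $\Sigma=\diag(1,\dots,1,\frac12)$, $\JJ=\{p\}$ and $\mu=\Delta v_p$. The assumptions of both theorems hold, with $\psi_p\to\frac38$, $\psi_p'\to\frac12$ and $\chi_p=\frac23$. Take $0<\ell_p<1$, and put $\vartheta=\ell_p/(1-\ell_p)$ and $f=\frac12+\frac\vartheta3$. Let $n\to\infty$ and then $\lambda\to\infty$, so that $\lambda w_p\to\vartheta/3$. The earlier formula and Theorem~\ref{thm3} give, respectively,
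\[
\Phi\Big(-\frac{\Delta^2f}{2\sqrt{\Delta^2f^2+1/2}}\Big)\qquad\text{and}\qquad
\Phi\Big(-\frac{\Delta^2f}{2\sqrt{\Delta^2f^2+1/2+\Delta^2\vartheta^2/9}}\Big).
\]
The two limits in $n$ therefore differ for every sufficiently large fixed $\lambda$. The missing term is the variance contributed by the part of $u_p$ orthogonal to $v_p$.

For $\Delta=2$ and $\ell_p=0.9$ the two values are about $0.160$ and $0.225$, while RLDA gives $0.207$. So the earlier formula can predict a large gain where the enhancement increases the error.
\end{example}

\section{Conclusion}\label{sec4}

For Gaussian classes, the random matrix formula for RLDA is accurate to order $\Delta/\sqrt{\min(n,r)}$ for every covariance matrix, dimension, class imbalance and ridge parameter. For bounded $\Delta$ and large samples, a small effective dimension is the only obstruction to concentration. For SEDA, the inconsistency of the sample eigenvectors changes the limiting rate, so tuning should be based on Theorem~\ref{thm3}.

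Our proofs use Gaussianity throughout, and Theorem~\ref{thm3} is confined to proportional growth. We do not know whether the logarithm in Corollary~\ref{cor1} can be reduced.

\section*{Appendix}

The constants $c,C>0$ may change from line to line. They are absolute, as are the constants in $O(\cdot)$, except in the proofs of Theorems~\ref{thm2} and~\ref{thm3}. We work in the eigenbasis of $\Sigma$ and put $m=n-2$. For an index set $J$, the vector $u_J$ is $u$ with the coordinates outside $J$ set to zero.

\subsection*{Proof of Theorem \ref{thm1}}

The sample means are independent of $S_n$, and $\tau^2(1-\rho^2)=4/n$. We may therefore write $S_n=\Sigma^{1/2}W\Sigma^{1/2}/m$ with $W=Z\T Z$, and
\[
\Sigma^{-1/2}(\bar x_1-\bar x_2)=d:=\mu+\tau g,\qquad
\Sigma^{-1/2}(\bar x_1+\bar x_2-\mu_1-\mu_2)=\rho\tau g+2\tilde g/\sqrt n,
\]
where $Z\in\mathbb R^{m\times p}$ and $g,\tilde g\in\mathbb R^p$ have independent standard normal entries. Put $\Lambda=m\lambda\Sigma^{-1}$, $x=(W+\Lambda)^{-1}d$ and $\theta=x/\|x\|$. Then
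\begin{equation}\label{rep}
R=\Psi(a,\beta),\qquad a=\mu\T\theta,\qquad \beta=\rho\tau g\T\theta+2\tilde g\T\theta/\sqrt n.
\end{equation}
The numerator and denominator in \eqref{rate} need not concentrate, so we study the unit vector $\theta$ directly. We first record how errors in $(a,\beta)$ affect $\Psi$.

\begin{lemma}\label{lemPsi}
We have $|\Psi(a,\beta)-\frac12|\le|a|$. If $|a'-a|\le\delta$ and $|\beta'-\beta|\le\delta+\epsilon(1+|\beta|)$, then $|\Psi(a',\beta')-\Psi(a,\beta)|\le C(\delta+\epsilon|a|)$.
\end{lemma}

\begin{proof}
The identity
\begin{equation}\label{Psi}
\tfrac12-\Psi(a,\beta)=\tfrac14\int_{-a}^a\varphi\big(\tfrac{\beta+u}2\big)\,du
\end{equation}
gives the first claim, and hence the second when $\epsilon>\frac12$. Both partial derivatives of $\Psi$ are bounded. Moreover, $4|\partial_\beta\Psi|=|\varphi(\frac{\beta+a}2)-\varphi(\frac{\beta-a}2)|\le C|a|/(1+|\beta|)$. For $|a|\le1$ this follows from the mean value theorem, and for $|a|>1$ from $|\beta|\le|a|+|\beta\pm a|$. For $\epsilon\le\frac12$, use this bound to move $\beta$ by at most $\epsilon(1+|\beta|)$, and then use the bounded derivatives.
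\end{proof}

Now condition on $d$. For $\nu>0$ and $\xi\in\mathbb R^p$, define
\begin{gather*}
P_\nu=\nu(\nu I+\Lambda)^{-1}=\diag(\pi_j),\qquad e=P_\nu d/\|P_\nu d\|,\\
A=\nu+\xi\T P_\nu(I-P_\nu)\xi,\qquad G=e\T(I-2P_\nu)\xi.
\end{gather*}
Let $b$ be the unique positive root of $b^2+Gb=A$, and put
\[
\phi=be-P_\nu\xi,\qquad k=\phi+\xi.
\]
The equation for $b$ is equivalent to $\phi\T k=\nu$. It implies $|b-\sqrt A|\le|G|$.

Under an auxiliary law $\PP_\nu$, let $L$ be Poisson with mean $\nu$, and let $J\subset\{1,\dots,p\}$ contain each $j$ with probability $\pi_j$, all independently. Put $X=L+|J|$ and
\[
\Omega(\nu,\xi)=\frac2{b^2+A}\,\E_\nu\Big[(L+\|k_J\|^2)\|\phi_{J^c}\|^2+(\phi_J\T k_J)^2;\ X=m\Big].
\]

The next lemma is a Kac--Rice computation (see Aza\"{\i}s and Wschebor, 2009). The expected determinant is evaluated by the differentiation device of Marcus et al.\ (2015). The vector $\phi$ has the form of the Gaussian sequence approximations known for ridge estimators (Han and Xu, 2023).

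\begin{lemma}\label{lemLaw}
Let $\chi$ have the chi distribution with $m+1$ degrees of freedom, independently of the data, and put $\nu=\chi\|Z\theta\|$. There is a random vector $\xi$ with $\chi\theta=\phi$ such that, for almost every $d$, the conditional law of $(\nu,\xi)$ is $\Omega(\nu,\xi)\,\gamma_p(d\xi)\,d\nu/\nu$. Here $\gamma_p$ is the standard Gaussian measure.
\end{lemma}

\begin{proof}
\emph{The density of $x$.} For nonnegative test functions $f_1,f_2$, a linear change of variables gives
\[
\int f_1(v)\,\E f_2\big((W+\Lambda)^{-1}v\big)\,dv=\int f_2(x)\,\E\big[f_1(Wx+\Lambda x)\det(W+\Lambda)\big]\,dx.
\]
So for almost every $d$, the density of the solution at a point $x$ is the density of $Wx$ at $d-\Lambda x$, multiplied by $\mathcal D=\E[\det(W+\Lambda)\mid Wx=d-\Lambda x]$.

Fix $x\neq0$, and put $\theta=x/\|x\|$, $\Pi=I-\theta\theta\T$ and $\alpha=\|Z\theta\|$. Rotate the rows of $Z$ so that $Z\theta$ lies on the first axis. This gives
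\[
W=kk\T+\sum_{i=2}^m\zeta_i\zeta_i\T,\qquad k=\alpha\theta+\zeta_1,
\]
where $\alpha^2\sim\chi^2_m$ and $\zeta_1,\dots,\zeta_m\sim N(0,\Pi)$ are independent. We check below that this $k$ agrees with the one defined above. We have $Wx=Yk$ with $Y=\alpha\|x\|$. The condition $Wx=d-\Lambda x$ thus means
\[
Y^2=x\T(d-\Lambda x),\qquad k=(d-\Lambda x)/Y.
\]
With $C_m=2^{-m/2}/\Gamma(m/2)$, the vector $W\theta=\alpha^2\theta+\alpha\zeta_1$ has density
\[
C_m(2\pi)^{-(p-1)/2}\alpha^{m-p-1}\exp(-\|k\|^2/2).
\]
Hence, on $\mathcal X=\{x:x\T(d-\Lambda x)>0\}$, the solution has density
\begin{equation}\label{dens}
C_m(2\pi)^{-(p-1)/2}\,Y^{-p}\alpha^{m-1}\exp(-\|k\|^2/2)\,\mathcal D.
\end{equation}

\emph{The determinant.} For any matrix $B$, $\E\det(B+\zeta_i\zeta_i\T)=(1+\partial_s)\det(B+s\Pi)|_{s=0}$. Iterating, we see that $\mathcal D/(m-1)!$ is the coefficient of $s^m$ in $s\exp(s)\det(\Lambda+kk\T+s\Pi)$. By the formula for a rank-two update of $\Lambda+sI$, this function equals
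\[
\exp(s)\det(\Lambda+sI)\big\{(s+k\T P_sk)\,\theta\T(I-P_s)\theta+(\theta\T P_sk)^2\big\}.
\]
The expression in braces is affine in each diagonal entry of $P_s$, because the squares of these entries cancel. Expanding it over the values $0$ and $1$ of the entries gives
\begin{equation}\label{det}
\frac{\mathcal D}{(m-1)!}=\sum_{|J|\le m}\frac{\prod_{j\notin J}\Lambda_{jj}}{(m-|J|)!}\Big\{(m-|J|+\|k_J\|^2)\|\theta_{J^c}\|^2+(\theta_J\T k_J)^2\Big\}.
\end{equation}

\emph{The change of variables.} Put $\nu=\chi\alpha$ and $\xi=k-\chi\theta$. Since $\chi\theta=\nu x/Y$,
\[
\xi=\{d-(\Lambda+\nu I)x\}/Y,\qquad\text{equivalently}\qquad \chi\theta=P_\nu d/Y-P_\nu\xi.
\]
Also $\chi\theta\T k=\nu$. It follows that $\|P_\nu d\|/Y=b$, that $\chi\theta=\phi$, and that the two definitions of $k$ agree. For fixed $\nu$, the map $x\mapsto\xi$ is a bijection from $\mathcal X$ onto $\mathbb R^p$, with inverse $x=\|P_\nu d\|\phi/(b\nu)$. As $\nabla Y=k-d/(2Y)$, its Jacobian is
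\[
Y^{-p}\det(\Lambda+\nu I)\,\big|1+\xi\T P_\nu\nabla Y/\nu\big|
=Y^{-p}\det(\Lambda+\nu I)\,\frac{b^2+A}{2\nu}.
\]
Here we used $\nu+\xi\T P_\nu\nabla Y=A-Gb/2=(b^2+A)/2$.

Given $x$, the law of $\nu$ is $2C_{m+1}\chi^{m+1}\exp(-\chi^2/2)\,d\nu/\nu$. Multiply this by \eqref{dens} and divide by the Jacobian. We have $\|k\|^2+\chi^2=\|\xi\|^2+2\nu$, and the duplication formula gives $2C_mC_{m+1}=1/\{\sqrt{2\pi}\,(m-1)!\}$. The joint law is therefore
\[
\frac2{b^2+A}\cdot\frac{\nu^m\exp(-\nu)}{\det(\Lambda+\nu I)}\cdot\frac{\chi^2\mathcal D}{(m-1)!}\ \gamma_p(d\xi)\,\frac{d\nu}\nu.
\]
By \eqref{det}, the density here is $\Omega$.
\end{proof}

The next lemma allows us to treat $\xi$ as Gaussian, and shows that $\nu$ lies where $X$ is likely to be near $m$.

\begin{lemma}\label{lemDom}
The following hold conditionally on $d$.
\begin{enumerate}
\item[(a)] If $\mathcal A_\nu\subset\mathbb R^p$ is a measurable family with $\gamma_p(\mathcal A_\nu)\le\epsilon$ for all $\nu$, then $\PP(\xi\in\mathcal A_\nu)\le C\sqrt\epsilon$.
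\item[(b)] For every $\nu_0>0$, $\PP(\nu>\nu_0)\le C\,\PP_{\nu_0}(X\le m+1)$ and $\PP(\nu<\nu_0)\le C\,\PP_{\nu_0}(X\ge m-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $N_\nu=\nu+\tr P_\nu(I-P_\nu)$, $h=e\T P_\nu e$ and $\varpi=\PP_\nu(|X-m|\le1)$. We first prove
\begin{equation}\label{L2}
\|\Omega(\nu,\cdot)\|_{L^2(\gamma_p)}\le C\{N_\nu+h(1-h)\}\varpi.
\end{equation}
Let $\delta_J=\|e_J\|^2\|e_{J^c}\|^2$, $D_1=L+\sum_{j\in J}(1-\pi_j)^2\xi_j^2$ and $D_2=\sum_{j\notin J}\pi_j^2\xi_j^2$. Then
\[
(L+\|k_J\|^2)\|\phi_{J^c}\|^2\le4\{b^4\delta_J+b^2(D_1+D_2)+D_1D_2\}.
\]
Removing $j$ from $J$ multiplies the probability of a configuration by $(1-\pi_j)/\pi_j$, and lowering $L$ by one multiplies it by $L/\nu$. So for $f\ge0$ nonincreasing in $J$, and for every $l$,
\[
\E_\nu[D_1f(J);X=m]\le A\,\E_\nu[f(J);X=m-1],\qquad \E_\nu[D_2;X=l]\le A\,\PP_\nu(X=l+1).
\]
Taking $f=1$ and $f=D_2$ yields $\E_\nu[D_1+D_2;X=m]\le A\varpi$ and $\E_\nu[D_1D_2;X=m]\le A^2\varpi$.

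Next choose $J'\in\{J,J^c\}$ with $\|e_{J'}\|^2\le\frac12$, and put $G_J=e_{J'}\T(I-2P_\nu)\xi$. We have $\phi_J\T k_J+\phi_{J^c}\T k_{J^c}=\nu$ and
\[
\phi_{J'}\T k_{J'}=b^2\|e_{J'}\|^2+bG_J-\sum_{j\in J'}\pi_j(1-\pi_j)\xi_j^2.
\]
For either choice of $J'$, it follows that $(\phi_J\T k_J)^2\le3(b^4\delta_J+b^2G_J^2+A^2)$. Together with $b^2\le2A+2G^2$, these estimates give
\[
\Omega\le CA\varpi+C\,\E_\nu[G^2\delta_J+G_J^2;X=m].
\]
Under $\gamma_p$, the variables $G$ and $G_J$ are centered normal with variances at most $1$ and $2\delta_J$, and $\|A\|_{L^2}\le\sqrt3N_\nu$. Let superscripts on $X$ indicate indices left out of the count. Then
\[
\E_\nu[\delta_J;X=m]=\sum_{i\ne j}e_i^2e_j^2\,\pi_i(1-\pi_j)\,\PP_\nu(X^{(ij)}=m-1)\le h(1-h)\varpi.
\]
Minkowski's inequality now proves \eqref{L2}.

We next integrate \eqref{L2}. A dot denotes differentiation in $\log\nu$. We have $\dot\pi_j=\pi_j(1-\pi_j)$ and $\dot e=(hI-P_\nu)e$. Hence $\dot h=3e\T P_\nu(I-P_\nu)e-2h(1-h)$, and so
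\[
h(1-h)\le\tfrac32N_\nu-\tfrac12\dot h.
\]
For bounded $f$, write $\nabla f(l)=f(l+1)-f(l)$. Differentiating the Poisson and Bernoulli weights gives the Margulis--Russo formula
\[
\frac{d}{d\log\nu}\E_\nu f(X)=\nu\,\E_\nu\nabla f(X)+\sum_j\pi_j(1-\pi_j)\,\E_\nu\nabla f(X^{(j)}).
\]
Let $\Theta(\nu)=\E_\nu f(X)$ for $f(l)=\max\{-2,\min(2,l-m)\}$. Then $\nabla f$ is the indicator of $\{m-2,\dots,m+1\}$, so $N_\nu\varpi\le\dot\Theta$. It also dominates the absolute increments of the indicator of $\{m-1,m,m+1\}$, so $|\dot\varpi|\le\dot\Theta$. Integrating $-\dot h\varpi$ by parts, we obtain
\[
\int_{\nu_1}^{\nu_2}\|\Omega(\nu,\cdot)\|_{L^2(\gamma_p)}\frac{d\nu}\nu\le C\{\Theta(\nu_2)-\Theta(\nu_1)+h(\nu_1)\varpi(\nu_1)\}.
\]
The integral over $(0,\infty)$ is thus at most $C$, and (a) follows by Cauchy--Schwarz. For (b), use $2-\Theta\le4\PP_\nu(X\le m+1)$, $\varpi\le\PP_\nu(X\le m+1)$, $\Theta+2\le4\PP_\nu(X\ge m-1)$ and $h(0+)=0$.
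\end{proof}

\begin{lemma}\label{lemConc}
Let $t\ge1$. With probability at least $1-Ce^{-t}$, we have $\nu\le C(n+t)$ and
\[
|b-\sqrt N|+|\chi-\sqrt n|\le C\sqrt t,\qquad |u\T P_\nu\xi|\le C\sqrt t\,\|P_\nu u\|\quad\text{for }u\in\{\mu,\tau g\}.
\]
If $N/t$ exceeds a large absolute constant, then on the same event $P_\nu=(I+D)P$, with $D$ diagonal and $\|D\|\le C\sqrt{t/N}$.
\end{lemma}

\begin{proof}
Under $\PP_\nu$, the variable $X-m$ has mean $F(\nu)=\nu+\tr P_\nu-m$ and variance $N_\nu$. Also $\dot F=N_\nu\ge|\dot N_\nu|$. At $\bar\nu=m\lambda/\kappa$ we have
\[
P_{\bar\nu}=P,\qquad F(\bar\nu)=2-2\lambda/\kappa\in[0,2],\qquad N_{\bar\nu}=N-2\lambda/\kappa.
\]
Consequently
\begin{equation}\label{NF}
|N_\nu-N|\le|F(\nu)|+4\qquad\text{for all }\nu>0.
\end{equation}
Let $T=C_1(\sqrt{tN}+t)$ with $C_1$ large. Apply Lemma~\ref{lemDom}(b) at the points where $F=\pm T$; if $F$ never equals $-T$, there is no lower tail to bound. By \eqref{NF} and Bernstein's inequality,
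\[
\PP(|F(\nu)|>T)\le C\exp\{-c(T-1)^2/(N+T+4)\}\le Ce^{-t}.
\]
When $|F(\nu)|\le T$, we have $\nu\le m+T$, and \eqref{NF} gives $|\sqrt{N_\nu}-\sqrt N|\le C\sqrt t$. If $N/t$ is large, then $\dot F\ge N/2$ between $\nu$ and $\bar\nu$. Thus $|\log(\nu/\bar\nu)|\le C\sqrt{t/N}$. This bounds $D$, since $0\le\dot\pi_j/\pi_j\le1$.

For fixed $\nu$, the function $\sqrt A$ is $\frac12$-Lipschitz in $\xi$, and $\int A\,d\gamma_p=N_\nu$. By Gaussian concentration, outside a set of $\gamma_p$-measure $e^{-2t}$ we have $|\sqrt A-\sqrt{N_\nu}|+|G|\le C\sqrt t$ and the two bounds on $u\T P_\nu\xi$. Both vectors $u$ are determined by $d$, so Lemma~\ref{lemDom}(a) applies. Finally, use $|b-\sqrt A|\le|G|$ and Gaussian concentration for $\chi$.
\end{proof}

We can now prove the theorem. It is enough to obtain probability $1-Ce^{-t}$, since $t$ may be replaced by $t+\log C$. Put $\gamma=\sqrt{N/n}$. Note that $|a|\le\Delta$ and $0\le\bar a\le\gamma\Delta$. Let $K$ be a large absolute constant. If $Kt\ge\min(n,r)$, then \eqref{main} follows from $|R-\bar R|\le2\Delta$. Assume otherwise, and work on the event of Lemma~\ref{lemConc}, where $\chi\ge\sqrt n/2$.

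Suppose first that $N\le Kt$. Then $b\le C\sqrt t$, so $a=(b\mu\T e-\mu\T P_\nu\xi)/\chi$ and $\bar a$ are both $O(\Delta\sqrt{t/n})$. The first part of Lemma~\ref{lemPsi} gives \eqref{main}.

Suppose now that $N>Kt$. Put
\[
\epsilon_1=\sqrt{t/N},\qquad \epsilon_2=\sqrt{t/r}=\tau\|P\|\sqrt{t/V},\qquad \epsilon=\epsilon_1+\epsilon_2\le2/\sqrt K.
\]
From $\|P\mu\|^2\le\|P\|\Delta\sqrt V$ and $\tr P^2\le\|P\|\tr P$ we get
\begin{equation}\label{key}
V\le V/\|P\|\le\Delta\sqrt V+\tau^2\tr P.
\end{equation}
By Gaussian concentration and the Hanson--Wright inequality, the following hold with probability at least $1-Ce^{-t}$:
\begin{gather*}
\|Pd\|=\sqrt V\,(1+O(\epsilon_2)),\qquad \tau|g\T P\mu|\le C\epsilon_2\Delta\sqrt V,\qquad |\tilde g\T\theta|\le C\sqrt t,\\
\tau^2|g\T Pg-\tr P|\le C\tau^2\big(\sqrt{t\tr P^2}+t\|P\|\big)\le C\tau\sqrt{tV}\le C\epsilon_2(\Delta\sqrt V+\tau^2\tr P).
\end{gather*}
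The last step uses $\tau\sqrt{tV}=\epsilon_2V/\|P\|$ and \eqref{key}. In particular, $\tau\|Pg\|\le\|Pd\|+\|P\mu\|\le C\sqrt V$.

Lemma~\ref{lemConc} gives $b/\chi=\gamma(1+O(\epsilon_1))$ and $\|D\|\le C\epsilon_1$. Also $\sqrt{t/n}=\gamma\epsilon_1$. So for $u\in\{\mu,\tau g\}$,
\begin{equation}\label{utheta}
u\T\theta=\gamma\,(1+O(\epsilon_1))\,\frac{u\T(I+D)Pd}{\|Pd\|}+O(\gamma\epsilon_1\|Pu\|).
\end{equation}
Since $D$ and $P$ are diagonal, $|g\T DPg|\le\|D\|\,g\T Pg$. Moreover, $\mu\T DPd$ and $\tau\mu\T DPg$ are $O(\epsilon_1\Delta\sqrt V)$. Hence
\begin{align*}
\mu\T(I+D)Pd&=\mu\T P\mu+O(\epsilon\Delta\sqrt V),\\
\tau g\T(I+D)Pd&=\tau^2\tr P\,(1+O(\epsilon))+O(\epsilon\Delta\sqrt V).
\end{align*}
For the last term of \eqref{utheta}, we have $\|P\mu\|\le\Delta$, and \eqref{key} gives $\tau\|Pg\|\le C(\Delta+\tau^2\tr P/\sqrt V)$. Substituting into \eqref{rep}, we obtain
\[
|a-\bar a|\le C\gamma\epsilon\Delta,\qquad |\beta-\bar\beta|\le C\gamma\epsilon\Delta+C\epsilon(1+|\bar\beta|).
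\]
By Lemma~\ref{lemPsi} and $\bar a\le\gamma\Delta$,
\[
|R-\bar R|\le C\gamma\epsilon\Delta\le C\Delta\big(\sqrt{t/n}+\sqrt{t/r}\big).
\]
This proves Theorem~\ref{thm1}.\qed

\subsection*{Proof of Corollary \ref{cor1}}

As above, we may assume that $n/t$ is large. Cover the interval by a geometric grid with ratio $1+e^{-9t}$. It has at most $3e^{10t}$ points. Apply Theorem~\ref{thm1} and Lemma~\ref{lemConc} with $11t$ in place of $t$. With probability $1-Ce^{-t}$, both \eqref{main} and $\|Z\theta\|=\nu/\chi\le C\sqrt n$ hold at every grid point.

Let $Q=(W+\Lambda)^{-1}$. The norm of $QZ\T=\Sigma Z\T(m\lambda I+Z\Sigma Z\T)^{-1}$ is nonincreasing in $\lambda$. At $\lambda_0$, each column has the form $B\zeta/(1+\zeta\T B\zeta)$, where $\zeta\T$ is a row of $Z$ and $B$ is positive definite and independent of $\zeta$. Given $B$, we have $\E\|B\zeta\|\le\tr B$ and
\[
\PP(\zeta\T B\zeta\le u\tr B)\le \E\exp\Big(1-\frac{\zeta\T B\zeta}{u\tr B}\Big)\le C\sqrt u.
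\]
A given column therefore has norm at most $e^{6t}$, except with probability $Ce^{-2t}$. So with probability $1-Ce^{-t}$, $\|QZ\T\|\le\sqrt n\,e^{6t}$ for all $\lambda\ge\lambda_0$.

All the vectors $x(\lambda)$ lie in the span of $\Sigma d$ and the columns of $\Sigma Z\T$. With probability $1-Ce^{-t}$, the projection of $\tilde g$ on this span has norm at most $C\sqrt n$.

Let $\lambda$ be a grid point, and let primes refer to $\lambda'=(1+\delta)\lambda$ with $0\le\delta\le e^{-9t}$. The identity $(1+\delta)x'-x=\delta Q'Z\T Zx$ gives
\[
\|x'-x\|\le Ce^{-2t}\|x\|\le Cn^{-2}\|x\|.
\]
Also $d\T x'/d\T x\in[(1+\delta)^{-1},1]$. Writing $\tau g\T\theta=d\T\theta-a$, we obtain $|a'-a|\le C\Delta n^{-2}$ and $|\beta'-\beta|\le Cn^{-2}(\Delta+1+|\beta|)$. By Lemma~\ref{lemPsi}, $|R'-R|\le C\Delta n^{-2}$.

Both $\kappa$ and $\lambda/\kappa$ increase with $\lambda$, so $1\le\kappa'/\kappa\le1+\delta$. Hence the entries of $P$ and $I-P$ change by factors $1+O(\delta)$, and so do $N$, $V$, $r$, $\bar a$ and $\bar\beta$. Thus $|\bar R'-\bar R|\le C\Delta\delta$, and \eqref{main} extends from $\lambda$ to $\lambda'$.\qed

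\subsection*{Proof of Proposition \ref{prop1}}

For $\Sigma=I$ we have $r=p+\Delta^2/\tau^2$, which gives the claims about $r$.

(a) For each $p$ and $n_1$, let $\lambda\to\infty$ and then $n_2\to\infty$. In the limit $\theta=d/\|d\|$, $\rho=1$ and $\tau=\Delta/\sqrt p=n_1^{-1/2}$. It suffices to treat this case, since fast enough growth changes $R$ by $o_P(\tau)$. The variables $\zeta_1=\mu\T g/\Delta$ and $\zeta_2=(\|g\|^2-p)/\sqrt{2p}$ converge jointly to independent standard normals, and
\begin{align*}
a+\beta&=\|d\|=\sqrt2\Delta+\tau(\zeta_1/\sqrt2+\zeta_2/2)+o_P(\tau),\\
a-\beta&=(\Delta^2-\tau^2\|g\|^2)/\|d\|=-\tau\zeta_2+o_P(\tau).
\end{align*}
Up to a deterministic term and $o_P(\tau)$, $R$ therefore equals
\[
\tfrac\tau4\big\{\varphi(0)\zeta_2-\varphi(\Delta/\sqrt2)(\zeta_1/\sqrt2+\zeta_2/2)\big\}.
\]
The coefficient of $\zeta_2$ in the braces is at least $\varphi(0)/2$, which proves (a).

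(b) In the same way, it suffices to take $\lambda=0$. Given $d$, rotational invariance and the partitioned inverse of $W$ give the classical representation (Bowker, 1961)
\[
\theta=\sqrt B\,d/\|d\|+\sqrt{1-B}\,U,\qquad B\sim{\rm Beta}\big(\tfrac{m-p+2}2,\tfrac{p-1}2\big),
\]
with $U$ uniform on the unit sphere of $d^\perp$. Here $m=p$, so $nB$ converges in law to $\chi_2^2$. Since $\tau\|g\|=O_P(1)$, we have $\mu\T d/\|d\|=\Delta(1+o_P(1))$ and $\mu\T U=-\tau g\T U=O_P(n^{-1/2})$. Also $\beta=o_P(1)$, because $\rho=0$. By \eqref{Psi}, $\sqrt n(\frac12-R)/\Delta$ converges in law to $\frac12\varphi(0)\sqrt{\chi_2^2}$, which has no atoms.

(c) Let $B=(S_n+I)^{-1}$. With probability tending to one, $cI\preceq B\preceq I$. Write $d=u\mu+\tau g_\perp$ with $g_\perp\perp\mu$. Then $u\sim N(1,\tau^2)$ is independent of $(B,g_\perp)$, and
\[
a=\frac{u\,\mu\T B\mu+\delta_1}{(u^2\|B\mu\|^2+2u\delta_2+\tau^2\|Bg_\perp\|^2)^{1/2}},\qquad \delta_i=\tau\mu\T B^ig_\perp=o_P(1).
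\]
Since $\tau^2\|g_\perp\|^2\to8$, with probability tending to one we have $\partial a/\partial u\ge c$ on $[\frac12,2]$. Finally, $|a|\le1$ and $R=\Phi(-a/2)+O(\beta^2)$ with $\beta^2=O_P(1/n)$. Conditioning on $(B,g_\perp)$ proves (c).\qed

\subsection*{Proof of Theorem \ref{thm2}}

Every subsequence has a further subsequence along which either $r\to\infty$, or $r$ is bounded, $\bar a\to a_\infty\in[0,\infty)$ and $|\bar\beta|\to\beta_\infty\in[0,\infty]$. It suffices to show that along such a subsequence the three statements hold together or fail together. If $r\to\infty$, they all hold, by Theorem~\ref{thm1}.

Let $r$ be bounded. Since $\tr P^2\le r$, we have $N/n\to1$. Put $\zeta=\|Pd\|/\sqrt V$. Then $\E\zeta^2=1$, and $\zeta^2$ is the sum of $r^{-1}(g_1+\mu\T v_1/\tau)^2$ and an independent variable. Hence any interval of length $\delta$ contains $\zeta^2$ with probability at most $C\sqrt{r\delta}$. Along a further subsequence, $\zeta$ converges in law to a positive variable $\zeta_\infty$ without atoms.

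Formula \eqref{utheta} uses only Lemma~\ref{lemConc}, so it applies here with $t\to\infty$ slowly. The variables $\tau g\T P\mu/\sqrt V$ and $\tau^2(g\T Pg-\tr P)/\sqrt V$ are centered, with variances at most $2\tau^2\to0$. Also $\tau\|Pg\|=O_P(\sqrt V)$, and $V$ is bounded. It follows that
\begin{equation}\label{zeta}
a=\bar a/\zeta+o_P(1),\qquad \beta=(1+o_P(1))\,\bar\beta/\zeta+o_P(1).
\end{equation}

If $a_\infty=0$ or $\beta_\infty=\infty$, then \eqref{Psi} shows that $R$ and $\bar R$ both tend to $\frac12$, and all three statements hold. Otherwise $\frac12-\bar R$ has a positive limit, so (iii) fails, and $R$ converges in law to $\Psi(a_\infty/\zeta_\infty,\beta_\infty/\zeta_\infty)$. The function $z\mapsto\Psi(a_\infty z,\beta_\infty z)$ is real analytic, and it is not constant by \eqref{Psi}. Its level sets are therefore countable, and the limit law of $R$ has no atoms. Thus (ii) and (i) fail as well.\qed

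\subsection*{Proof of Theorem \ref{thm3}}

Constants may now depend on the quantities in Assumption~\ref{as1} and on $\lambda$, $\ell_j$ and $q$, and $n$ is large. We use contour integrals in the variable $\omega$ of Mestre (2008), as Zhang et al.\ (2025) do for a single resolvent.

\emph{Step 1: the contours.} Put $s_0=-\kappa$ and $\JJ_0=\JJ\cup\{0\}$. Note that $\lambda<\kappa\le\lambda+\tr\Sigma/n$. At each $\omega=s_j$ with $j\in\JJ_0$, the sum $n^{-1}\sum_{k\notin\JJ}s_k^2/|\omega-s_k|^2$ is at most $1-c$. For $j\in\JJ$ this is Assumption~\ref{as1}, and for $j=0$ the sum is at most $\tr P/n=1-\lambda/\kappa$.

Choose $\delta>0$ so that such a bound persists on the discs $|\omega-s_j|\le5\delta$. We require the discs to be disjoint and to stay away from $0$ and from all eigenvalues of $\Sigma$ other than their centers. By Cauchy--Schwarz, on the union of the discs,
\begin{equation}\label{inj}
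\Re\,\frac{\psi(\omega_1)-\psi(\omega_2)}{\omega_1-\omega_2}=1-\Re\,\frac1n\sum_{k\notin\JJ}\frac{s_k^2}{(\omega_1-s_k)(\omega_2-s_k)}\ge c.
\end{equation}
We have $\psi(s_0)=-\lambda+O(1/n)$, and $\psi_j\ge s_j\psi_j'\ge c$ for $j\in\JJ$. After shrinking $\delta$, we have $\Re\psi\le-c$ on the disc about $s_0$ and $\Re\psi\ge c$ on the others.

Let $z(\omega)=\omega+\frac\omega m\sum_{k=1}^p\frac{s_k}{\omega-s_k}$. On the annuli $\delta/4\le|\omega-s_j|\le5\delta$, both $z-\psi$ and $z'-\psi'$ are $O(1/n)$, and $z$ also satisfies \eqref{inj}. In particular $\Im z/\Im\omega\ge c$. By uniqueness in the Mar\v{c}enko--Pastur equation, $-1/\omega$ is the companion Stieltjes transform $\underline m$ at $z(\omega)$, for ratio $p/m$ and the spectrum of $\Sigma$.

We use the exact separation theorem of Bai and Silverstein (1998, 1999); see Bai and Yao (2008, Lemma~3.1 and Propositions~3.1 and~3.2). It applies to a fixed compact interval in $(0,\infty)$ with a fixed neighborhood that contains no eigenvalue of $\Sigma$ and on which $z,z'\ge c$. It states that, with probability tending to one, for all $\omega$ in the interval, $z(\omega)$ is not an eigenvalue of $S_n$, and $S_n$ has as many eigenvalues above $z(\omega)$ as $\Sigma$ has above $\omega$.

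Let $\mathcal E$ be the event that, for each $j\in\JJ$, $\hat s_j$ lies in $(z(s_j-\delta),z(s_j+\delta))$ and is the only sample eigenvalue in $[z(s_j-4\delta),z(s_j+4\delta)]$. Apply the theorem to the real intervals $\delta/2\le|\omega-s_j|\le9\delta/2$. This shows that $\mathcal E$ holds with a fixed margin, with probability tending to one. Each $\sqrt{\hat s_k}$ is a $Cn^{-1/2}$-Lipschitz function of $Z$. Concentration about the medians therefore gives $\PP(\mathcal E^c)\le Ce^{-cn}$.

\emph{Step 2: one and two resolvents.} For nonreal $\omega$ in the annuli and $z=z(\omega)$, put
\[
B=\Sigma^{1/2}(S_n-zI)^{-1}\Sigma^{1/2},\qquad \bar B=\frac\omega z\,\Sigma(\Sigma-\omega I)^{-1}.
\]
Subscripts $1,2$ refer to two points $\omega_1,\omega_2$. Write $X\simeq Y$ if for every $q$ there are $C,K$ with $\|X-Y\|_{L^q}\le Cn^{-1/2}|\Im\omega_1\,\Im\omega_2|^{-K}$. Let $u$ be a deterministic real unit vector.

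Theorem~1.1 of Hachem et al.\ (2013) applies because $\|\Sigma\|$ is bounded, $\tr\Sigma/p\ge c$ and $p/m\to y$. It bounds the $2q$-th absolute moment of $u\T\{(S_n-zI)^{-1}+z^{-1}(I+\underline m\Sigma)^{-1}\}u$ by $m^{-q}$ times a polynomial in $|z|$ and $1/{\rm dist}(z,\mathbb R_+)$, uniformly in $u$. Hence
\begin{equation}\label{one}
u\T Bu\simeq u\T\bar Bu,\qquad 1+\tr B/m\simeq1+\tr\bar B/m=\omega/z.
\end{equation}

For two resolvents we replace $\Sigma$ by $S_n$ between them, as in Stark and D\"ornemann (2026, Lemma~3.1). We give the argument because we need its dependence on $\Im\omega$. Let $\zeta\T$ be the first row of $Z$, let $B^-$ be $B$ with that row removed, and put
\[
\eta=(1+\zeta\T B^-\zeta/m)^{-1}=1-\zeta\T B\zeta/m.
\]
By the singular value decomposition of $Z\Sigma^{1/2}$, each of $\|B\|$, $\|B^-\|$, $\|ZB\|/\sqrt m$, $\|ZBZ\T\|/m$ and $|\eta|$ is at most $C/|\Im\omega|$. The Sherman--Morrison formula reads $B=B^--\eta B^-\zeta\zeta\T B^-/m$, and it gives $\zeta\T B=\eta\,\zeta\T B^-$. Gaussian moment bounds in $\zeta$ and \eqref{one} now yield $\|(B-B^-)u\|\simeq0$ and $\eta^{-1}\simeq\omega/z$. Hence $\eta\simeq z/\omega$. By exchangeability of the rows,
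\[
\E\,u\T B_1\frac WmB_2u=\E\,\eta_1\eta_2(\zeta\T B_1^-u)(\zeta\T B_2^-u)\simeq\frac{z_1z_2}{\omega_1\omega_2}\,\E\,u\T B_1B_2u.
\]
By the same norm bounds, the two outer forms are Lipschitz in $Z$ with constant $Cn^{-1/2}|\Im\omega_1\,\Im\omega_2|^{-K}$. So the relation also holds without the expectations. Combine it with \eqref{one} and the identities
\[
(z_1-z_2)B_1\frac WmB_2=z_1B_1-z_2B_2,\qquad z_1\bar B_1-z_2\bar B_2=(\omega_1-\omega_2)\frac{z_1z_2}{\omega_1\omega_2}\bar B_1\bar B_2.
\]
This gives
\begin{equation}\label{two}
(z_1-z_2)\,u\T B_1B_2u\simeq(\omega_1-\omega_2)\,u\T\bar B_1\bar B_2u.
\end{equation}

\emph{Step 3: crossing the real axis.} Let $\Gamma_1$ and $\Gamma_2$ be the unions of the positively oriented circles about the $s_j$, $j\in\JJ_0$, with radii $2\delta$ and $3\delta$. On $\mathcal E$, the errors in \eqref{one} and \eqref{two} are holomorphic in each variable on the annuli $\delta<|\omega-s_j|<4\delta$.

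Let $f$ be holomorphic there, let $\omega\in\Gamma_1\cup\Gamma_2$, and let $\langle\cdot\rangle$ denote the average over $|\omega'-\omega|=\delta/2$. The function $\log|f|$ is subharmonic, and $\langle\log|\Im\omega'|\rangle\ge-C$. By Jensen's inequality,
\[
|f(\omega)|\le\exp\langle\log|f(\omega')|\rangle\le C_K\big\langle|f(\omega')|\,|\Im\omega'|^K\big\rangle.
\]
Apply this in each variable and use Minkowski's inequality. The errors in \eqref{one} and \eqref{two}, restricted to $\mathcal E$, are then $O(n^{-1/2})$ in $L^q$, uniformly for $\omega_1\in\Gamma_1$ and $\omega_2\in\Gamma_2$. For such points $|z_1-z_2|\ge c\delta$, so we may divide \eqref{two} by $z_1-z_2$.

\emph{Step 4: residues.} Put $\hat B=(\lambda/\kappa)\Sigma^{1/2}\hat M\Sigma^{1/2}$, and note that
\[
\hat M=(S_n+\lambda I)^{-1}+\sum_{j\in\JJ}c_j(\hat s_j)u_ju_j\T.
\]
The map $z$ preserves the sign of the imaginary part. The image of each circle therefore winds once around the real points between its two real crossings, and around no other real point. On $\mathcal E$, Cauchy's formula gives
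\[
\hat B=\frac\lambda\kappa\cdot\frac1{2\pi i}\oint_{\Gamma_l}F(z(\omega))\,B\,z'(\omega)\,d\omega,\qquad l=1,2,
\]
where $F(z)=1/(z+\lambda)$ on the circle about $s_0$, and $F=-c_j$ on the circle about $s_j$ for $j\in\JJ$.

Insert \eqref{one} and \eqref{two}, and then replace $z$ by $\psi$ at a cost of $O(1/n)$. The function $(\lambda/\kappa)F(\psi)\bar B\psi'$ has at most one pole in each disc, and the pole is simple. One pole is at $-\kappa+O(1/n)$, with residue $P+O(1/n)$. The others are at $s_j$, with residues $w_jv_jv_j\T$.

The kernel $(\omega_1-\omega_2)/\{\psi(\omega_1)-\psi(\omega_2)\}$ is holomorphic on the discs by \eqref{inj}. Up to $O(1/n)$, its values at $(s_0,s_0)$, $(s_0,s_j)$ and $(s_j,s_j)$ are $n/N$, $(s_j+\kappa)/(\psi_j+\lambda)$ and $1/\psi_j'$. Since $\|\hat B\|\le C$ always, the event $\mathcal E^c$ is negligible. Therefore, up to errors that are $O(n^{-1/2})$ in every $L^q$, uniformly in $u$,
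\begin{align*}
u\T\hat Bu&=u\T Pu+\sum_{j\in\JJ}(u\T v_j)^2w_j,\\
\|\hat Bu\|^2&=\frac nN\|Pu\|^2+\sum_{j\in\JJ}(u\T v_j)^2\Big(\frac{2s_jw_j}{\psi_j+\lambda}+\frac{w_j^2}{\psi_j'}\Big).
\end{align*}
Averaging over $u=v_1,\dots,v_p$ gives $\tr\hat B/p=\tr P/p$ and $\tr\hat B^2/p=n\tr P^2/(Np)$, with the same accuracy.

The vectors $g$ and $\tilde g$ are independent of the bounded matrix $\hat B$, and $\tau^2=O(1/n)$. So, again with the same accuracy,
\[
\mu\T\hat Bd=U_*,\qquad (\rho\tau g+2\tilde g/\sqrt n)\T\hat Bd=\rho\tau^2\tr P,\qquad \|\hat Bd\|^2=V_*.
\]
The right sides are bounded. Also $V_*\ge c$, because $\E\|\hat Bd\|^2\ge\tau^2\E\tr\hat B^2$ and $H\ne\delta_0$. By Markov's inequality, $\PP(\|\hat Bd\|^2<V_*/2)=O(n^{-q/2})$.

Finally, \eqref{rep} holds for $R_{\rm SEDA}$ with $\theta=\hat Bd/\|\hat Bd\|$, and $\Psi$ is bounded and Lipschitz. This proves the moment bound. The almost sure statement follows from the Borel--Cantelli lemma.\qed

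\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aza\"{\i}s, J.-M. and Wschebor, M. (2009). \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley.

Bai, Z. and Silverstein, J. W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. \emph{Ann. Probab.}, 26:316--345.

Bai, Z. and Silverstein, J. W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. \emph{Ann. Probab.}, 27:1536--1555.

Bai, Z. and Yao, J. (2008). Limit theorems for sample eigenvalues in a generalized spiked population model. arXiv:0806.1141.

Bodnar, T., Mazur, S., Ngailo, E., and Parolya, N. (2017). Discriminant analysis in small and large dimensions. arXiv:1705.02826.

Bowker, A. H. (1961). A representation of Hotelling's $T^2$ and Anderson's classification statistic $W$ in terms of simple statistics. In \emph{Studies in Item Analysis and Prediction}. Stanford University Press.

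Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. \emph{Ann. Statist.}, 52. arXiv:2210.08571.

Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. \emph{Ann. Statist.}, 46:247--279.

Elkhalil, K., Kammoun, A., Couillet, R., Al-Naffouri, T. Y., and Alouini, M.-S. (2017). A large dimensional study of regularized discriminant analysis classifiers. arXiv:1711.00382.

Friedman, J. H. (1989). Regularized discriminant analysis. \emph{J. Amer. Statist. Assoc.}, 84:165--175.

Hachem, W., Loubaton, P., Najim, J., and Vallet, P. (2013). On bilinear forms based on the resolvent of large random matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49:36--63.

Han, Q. and Xu, X. (2023). The distribution of ridgeless least squares interpolators. arXiv:2307.02044.

Li, H., Luo, W., Bai, Z., Zhou, H., and Pu, Z. (2022). Spectrally-corrected and regularized linear discriminant analysis for spiked covariance model. arXiv:2210.03859.

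Lolas, P. (2020). Regularization in high-dimensional regression and classification via random matrix theory. arXiv:2003.13723.

Marcus, A. W., Spielman, D. A., and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 182:327--350.

Mestre, X. (2008). On the asymptotic behavior of the sample estimates of eigenvalues and eigenvectors of covariance matrices. \emph{IEEE Trans. Signal Process.}, 56:5353--5368.

Misiakiewicz, T. and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

Nakayama, Y. (2026). Asymptotic properties of support vector machines in high-dimension, low-sample-size settings under a spiked model. arXiv:2609.39173.

Stark, T. and D\"ornemann, N. (2026). Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087.

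Wang, C. and Jiang, B. (2018). On the dimension effect of regularized linear discriminant analysis. \emph{Electron. J. Stat.}, 12:2709--2742.

Zhang, Y., Pu, Z., Yan, L., and Hu, J. (2025). Structural effect and spectral enhancement of high-dimensional regularized linear discriminant analysis. arXiv:2507.16682.
\par}

\end{document}
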